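\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}[section]
\newtheorem{ass}{Assumption}[section]
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathscr F}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Super-Parabolic Equations with Bounded Random Transport Noise: Non-Uniqueness of Square-Integrable Probability Solutions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider the equation $dy=a^{ij}(t)\partial_i\partial_jy\,dt+\dv(\eta y)\,dW$ in $\R^d$, $d\ge2$, with one Brownian motion, a bounded random coefficient $\eta$, and the super-parabolic condition. The paper has three parts. The first is a counterexample to uniqueness. For a deterministic two-valued $a(t)$ and a divergence-free $\eta$, the Cauchy problem has a second square-integrable solution besides the variational one, and both are probability densities. Moreover, among spatially smooth coefficients the solution is not uniformly continuous with respect to $\eta$ in the supremum norm. The second part shows that uniqueness does hold if $d=1$, if $a$ is continuous, or if $\eta$ is deterministic. The third gives applications: non-uniqueness for the heat equation with two transport noises, and the failure of $H^2$-regularity for the adjoint equation of optimal control.
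\end{abstract}

\section{Introduction}

This paper is concerned with the Cauchy problem
\begin{equation}\label{eq:main}
\left\{
\begin{aligned}
dy(t,x)&=a^{ij}(t)\partial_i\partial_jy(t,x)\,dt+\partial_i[\eta^i(t,x)y(t,x)]\,dW(t),\\
y(0,x)&=\xi(x),\qquad (t,x)\in[0,T]\times\R^d .
\end{aligned}\right.
\end{equation}
Here $W$ is a one-dimensional Brownian motion, $a$ is a deterministic symmetric matrix depending only on time, and $\eta$ is a predictable random vector field. They satisfy the super-parabolic condition
\begin{equation}\label{eq:sp}
\kappa I+\eta\eta^*\le 2a\le KI ,\qquad \kappa>0 .
\end{equation}
Equation \eqref{eq:main} is the simplest stochastic Fokker--Planck equation. For smooth $\eta$ it describes the conditional density of a diffusion given a part $W$ of its driving noise. If $\dv\eta=0$, it is a heat equation with the transport noise $\eta\cdot\nabla y\,dW$.

Equation \eqref{eq:main} is a special case of the controlled Cauchy problem with jumps of Tang and Meng \cite[Section 8]{TM}. There the random coefficients are only assumed to be bounded, measurable and super-parabolic, and the equation is placed in the triple $H^1\subset L^2\subset H^{-1}$. The variational theory \cite{KR,TM} needs $\phi\mapsto\dv(\eta\phi)$ to map $H^1$ into $L^2$. This is true if $\dv\eta$ is bounded, but not for a general measurable $\eta$. The equation itself makes sense for every $L^2$-valued process. This raises the question whether \eqref{eq:sp} determines the solution in that class.

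Uniqueness for stochastic Fokker--Planck equations was proved by Kurtz and Xiong \cite{KX} for square-integrable densities and by Coghi and Gess \cite{CG} for measures, under spatial regularity of the coefficients. Rough deterministic coefficients can be treated by Wiener chaos, as in Le Jan and Raimond \cite{LR}. The counterexamples for linear parabolic equations that are closest to ours are of two kinds. Nadirashvili \cite{Na} and Safonov \cite{Sa} obtained non-unique diffusions in dimension $d\ge3$ from a diffusion matrix that is discontinuous in space. For advection--diffusion equations, with or without noise, non-uniqueness is produced by an unbounded drift; see \cite{MSz,KY,MS,LuR,CL}. Equation \eqref{eq:main} has no drift, its coefficients are bounded, and its diffusion matrix is constant in space. Its deterministic analogue, with $dt$ in place of $dW$, has at most one square-integrable solution.

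Our aim is to show that the answer to the question is nevertheless negative for every $d\ge2$. It remains negative when $\eta$ is divergence free, so that a unique variational solution exists, and when only probability densities are admitted (Theorem \ref{thm:main}). We know of no earlier example of this kind. Both solutions are strong limits of solutions of spatially smooth, uniformly super-parabolic equations, whose noise coefficients are uniformly close to each other (Theorem \ref{thm:dep}). The example has a discontinuous $a$ and a random $\eta$, and both features are necessary (Proposition \ref{prop:uniq}). With two Brownian motions, $a$ can be a constant multiple of the identity (Corollary \ref{cor:two}).

The construction starts from two equations whose noise coefficients differ on a time interval. We introduce a second noise, and use oscillations travelling with it to move the whole difference into the coefficient of that noise. This can be done so that the difference decreases in the supremum norm, while the two solutions at the end of the interval hardly change. We then compress the two noises into alternate time slots of a single Brownian motion. The new equations agree on three quarters of the interval, and we repeat the operation on the rest. The use of infinitely many homogenization steps to obtain non-uniqueness goes back to \cite{Na,Sa}. Iterated homogenization of alternating shear flows was used by Armstrong and Vicol \cite{AV} for anomalous dissipation. The transfer between noises and the compression into one noise are the new elements here.

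Section 2 fixes the notation and recalls the theory for smooth coefficients. Section 3 states the main results and proves the uniqueness criteria. Section 4 contains two approximation lemmas. Section 5 carries out one step of the construction, and Section 6 passes to the limit. Section 7 gives the applications.

\section{Notations and Equations with Smooth Coefficients}

For $k\in\mathbb Z$ let $H^k=H^k(\R^d)$ be the Sobolev space with norm $\|\phi\|_k=\|(1-\Delta)^{k/2}\phi\|_{L^2}$. We write $(\cdot,\cdot)$ for the inner product of $L^2$, $e_1,\dots,e_d$ for the coordinate vectors, $a:D^2=a^{ij}\partial_i\partial_j$, and $\nabla^\perp=e_2\partial_1-e_1\partial_2$. The augmented natural filtration of a Brownian motion $B$ is denoted by $\F^B$. Unless another one is specified, an equation is considered in the filtration of its driving noise. For a time interval $J$, $M^2(J;H^k)$ is the space of predictable processes in $L^2(\Omega\times J;H^k)$. For a Borel set $G$ of times we put
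\[
[y]_G=\Big(\E\int_G\|y(t)\|_0^2\,dt\Big)^{1/2}.
\]

We shall also need equations on $J=(s,s']$ driven by finitely many independent Brownian motions $W^\ell$ of a filtration $(\F_t)$:
\begin{equation}\label{eq:gen}
dy=[a(t):D^2y+f]\,dt+\sum_\ell[\dv(\eta^\ell y)+g^\ell]\,dW^\ell,\qquad y(s)=Y .
\end{equation}
From now on the superscript $\ell$ labels vector fields, not their components. We call the coefficients \emph{regular} if $a$ is deterministic, symmetric, Borel and bounded, the $\eta^\ell$ are predictable and smooth in $x$, each $\eta^\ell$ and each of its spatial derivatives is bounded uniformly in $(t,x,\omega)$, and $2a-\sum_\ell\eta^\ell(\eta^\ell)^*\ge\kappa I$ for some $\kappa>0$. The following result is classical; see \cite{KR} and \cite[Section 5]{Kr}.

\begin{lem}\label{lem:reg}
Let the coefficients be regular and $k\in\mathbb Z$. For $Y\in L^2(\Omega,\F_s;H^k)$, $f\in M^2(J;H^{k-1})$ and $g^\ell\in M^2(J;H^k)$, equation \eqref{eq:gen} has a unique solution in $M^2(J;H^{k+1})$. It is continuous in $H^k$, and
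\[
\E\sup_J\|y\|_k^2+\E\int_J\|y\|_{k+1}^2dt\le C\,\E\Big[\|Y\|_k^2+\int_J\Big(\|f\|_{k-1}^2+\sum_\ell\|g^\ell\|_k^2\Big)dt\Big].
\]
The constant depends only on $d,k,\kappa,|J|$, the number of noises, and bounds for $a$, $\eta^\ell$ and finitely many spatial derivatives of $\eta^\ell$. If $k\ge0$, $f=g^\ell=0$ and $Y\ge0$, then $y\ge0$.
\end{lem}

When no free terms are mentioned, $f$ and $g^\ell$ are zero.

\section{The Cauchy Problem with Measurable Noise Coefficient}

\begin{ass}\label{ass}
The function $a$ on $[0,T]$ is deterministic and Borel, with values in the symmetric $d\times d$ matrices. The field $\eta:[0,T]\times\Omega\times\R^d\to\R^d$ is measurable for the product of the predictable and Borel $\sigma$-fields. Condition \eqref{eq:sp} holds.
\end{ass}

\begin{defn}
Let $\xi\in L^2$. A \emph{solution} of \eqref{eq:main} is a process $y\in M^2(0,T;L^2)$ such that, for every $\phi\in H^2$ and almost all $(t,\omega)$,
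\begin{equation}\label{eq:weak}
(y(t),\phi)=(\xi,\phi)+\int_0^t(y,a:D^2\phi)\,dr-\int_0^t(y,\eta\cdot\nabla\phi)\,dW(r).
\end{equation}
\end{defn}

Our main result is the following.

\begin{thm}[Non-uniqueness]\label{thm:main}
Let $d\ge2$, $T>0$ and $0\ne\xi_*\in L^2$. There exist coefficients $a,\eta$ satisfying Assumption \ref{ass} with $\kappa=0.02$ and $K=1.2325$, and bounded linear operators $S,S^\sharp:L^2\to M^2(0,T;L^2)$, with the following properties.
\begin{enumerate}
\item[(i)] The matrix $a$ takes two values, and $\dv\eta=0$. There is a closed null subset of $[0,T]$ such that, on each component of its complement, $a$ and $\eta$ are independent of $t$ and $\eta$ is smooth in $x$.
\item[(ii)] For every $\xi\in L^2$, both $S\xi$ and $S^\sharp\xi$ solve \eqref{eq:main}. If $\xi$ is a probability density, so are $S\xi(t)$ and $S^\sharp\xi(t)$ for almost all $(t,\omega)$.
\item[(iii)] $S\xi$ is the unique solution belonging to $M^2(0,T;H^1)$, and $S^\sharp\xi_*\ne S\xi_*$.
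\end{enumerate}
\end{thm}

By linearity, $S\xi\ne S^\sharp\xi$ on an open dense subset of $L^2$. Also, $S^\sharp\xi_*-S\xi_*$ is a nonzero solution with zero initial value, so every $\xi\in L^2$ has infinitely many solutions. The same construction rules out a continuous dependence estimate with constants depending only on $\kappa$, $K$, $T$ and $\xi$.

\begin{thm}\label{thm:dep}
Let $d,T,\xi_*,\kappa,K$ be as in Theorem \ref{thm:main}. There are regular coefficients $(a_n,\eta_n)$ and $(a_n,\eta_n^\sharp)$ satisfying Assumption \ref{ass} such that the corresponding solutions with initial value $\xi_*$ obey
\[
\sup_{t,x,\omega}|\eta_n-\eta_n^\sharp|\longrightarrow0,\qquad \lim_{n\to\infty}[y_n-y_n^\sharp]_{(0,T]}>0 .
\]
\end{thm}

Before proving these theorems, we show that their three main features are necessary. The arguments are the standard $H^{-1}$ energy method and the Wiener chaos method.

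\begin{prop}\label{prop:uniq}
Under Assumption \ref{ass}, equation \eqref{eq:main} has at most one solution in each of the following cases: {\rm(a)} $d=1$; {\rm(b)} $a$ is continuous; {\rm(c)} $\eta$ is deterministic.
\end{prop}

\begin{proof}
Let $y$ be a solution with $\xi=0$. For a constant positive definite matrix $a_0$, give $H^{-1}$ the equivalent norm $|\phi|^2=\int(1+a_0\zeta\cdot\zeta)^{-1}|\hat\phi(\zeta)|^2d\zeta$, where the Fourier transform is unitary. By the Cauchy--Schwarz inequality, $|\dv F|^2\le(a_0^{-1}F,F)$. It\^o's formula in the triple $L^2\subset H^{-1}\subset H^{-2}$ (see \cite{KR}) shows that $y$ has a version continuous in $H^{-1}$. It also shows that, at almost all times at which $a(t)\ge\lambda a_0$,
\begin{equation}\label{eq:Hm1}
\frac d{dt}\E|y|^2\le2\lambda\,\E|y|^2-\E\int(2\lambda-a_0^{-1}\eta\cdot\eta)\,y^2dx .
\end{equation}

In case (a), take $a_0=1$ and $\lambda=a(t)$, and apply Gronwall's inequality.

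In case (b), note that \eqref{eq:sp} gives $a^{-1}\eta\cdot\eta\le2(1-\kappa/K)$. Choose $\eps\in(0,1)$ with $(1+\eps)(1-\kappa/K)\le1-\eps$. Divide $[0,T]$ into finitely many intervals, on each of which $(1-\eps)a_0\le a\le(1+\eps)a_0$ for some $a_0$. Then apply \eqref{eq:Hm1} with $\lambda=1-\eps$ on these intervals in turn.

In case (c), let $h$ be a deterministic step function and $\mathcal E$ the stochastic exponential of $\int h\,dW$. Then $v(t)=\E[\mathcal E(t)y(t)]$ belongs to $L^2(0,T;L^2)$ and solves $\partial_tv=a:D^2v+\dv(h\eta v)$, $v(0)=0$. Hence
\[
\frac d{dt}\|v\|_{-1}^2\le-\kappa\|v\|_0^2+\kappa\|v\|_{-1}^2+C\|v\|_0\|v\|_{-1}\le C\|v\|_{-1}^2 ,
\]
and $v=0$. The variables $\mathcal E(t)$ are total in $L^2(\F_t^W)$, so $y=0$.
\end{proof}

\section{Two Approximation Lemmas}

In this section $J=(s,s']$, the matrix $a$ is constant, and there are two noises $\mathbf W=(W^0,W^1)$ with $\mathbf W(s)=0$. The filtration on $J$ is generated by $\F_s$ and $\mathbf W$. The initial value $Y$ belongs to $L^2(\Omega,\F_s;H^k)$ for all $k$. A \emph{smooth field} is a field $\Psi(x,\mathbf W(t))$, where $\Psi$ is an $\F_s$-measurable smooth function which, together with each of its derivatives, is bounded uniformly in all variables and in $\omega$.

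\subsection{Oscillating Coefficients}

We write $O(\eps^j)$ for a predictable field bounded by $C\eps^j$ uniformly in $(t,x,\omega)$. A family of fields is \emph{negligible} if each component has the form $\dv O(\eps)+O(\eps)$. Multiplication by a negligible field has norm at most $C\eps$ from $H^1$ to $H^{-1}$, since $|((\dv R)u,\phi)|\le\|R\|_\infty\|\nabla(u\phi)\|_{L^1}$.

The basic example is
\begin{equation}\label{eq:osc}
\Psi\big(x,\mathbf W(t),(x_i+b\cdot\mathbf W(t))/\eps\big),\qquad b\in\R^2,
\end{equation}
where $\Psi$ is smooth with bounded derivatives as above, and is periodic with mean zero in its last variable. Indeed, if $\Psi_1$ is a periodic primitive in that variable, then \eqref{eq:osc} equals $\partial_i(\eps\Psi_1)+O(\eps)$.

The next lemma uses a familiar device of homogenization theory \cite{BLP}: the solution is divided by an oscillating density.

\begin{lem}\label{lem:hom}
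Let $\bar\eta^\ell$ and $\eta_\eps^\ell$, $0<\eps\le\eps_0$, be regular coefficients, the latter bounded and super-parabolic uniformly in $\eps$. Let $\bar y$ and $y_\eps$ be the corresponding solutions with initial value $Y$. Suppose that there are smooth fields $P=P_\eps$ with $1/2\le P\le2$ such that
\begin{equation}\label{eq:P}
dP=\big[a:D^2P+\dv O(1)+O(1)\big]dt+\sum_\ell\big[\dv(\eta_\eps^\ell P)+O(1)\big]dW^\ell ,
\end{equation}
and such that $P-1$ and $\eta_\eps^\ell P-\bar\eta^\ell$ are negligible. Then
\[
\E\|y_\eps(s')-\bar y(s')\|_{-1}^2+[y_\eps-P\bar y]_J^2\le C\eps\,\E\|Y\|_0^2 ,
\]
with $C$ independent of $\eps$ and $Y$.
\end{lem}

\begin{proof}
Assume $\E\|Y\|_0^2=1$. Denote the bounded terms in \eqref{eq:P}, in order, by $f$, $f_0$ and $g^\ell$, and put $u=y_\eps/P$. By Lemma \ref{lem:reg}, $y_\eps$ is smooth in $x$. It\^o's formula gives
\[
d(y_\eps^2/P)=2u\,dy_\eps-u^2dP+P^{-1}\sum_\ell(P\eta_\eps^\ell\cdot\nabla u-ug^\ell)^2dt .
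\]
Moreover,
\[
2u\,a:D^2y_\eps-u^2a:D^2P=a:D^2(Pu^2)-2Pa\nabla u\cdot\nabla u .
\]
Integrating in $x$ and taking expectations, we get
\begin{align*}
\frac d{dt}\E\int Pu^2dx={}&-\E\int P\Big(2a-\sum_\ell\eta_\eps^\ell(\eta_\eps^\ell)^*\Big)\nabla u\cdot\nabla u\,dx\\
&+\E\int\Big[2u\Big(f-\sum_\ell g^\ell\eta_\eps^\ell\Big)\cdot\nabla u+\Big(P^{-1}\sum_\ell(g^\ell)^2-f_0\Big)u^2\Big]dx .
\end{align*}
By the inequalities of Young and Gronwall,
\begin{equation}\label{eq:ub}
\sup_J\E\|y_\eps\|_0^2+\E\int_J\|u\|_1^2dt\le C .
\end{equation}

The difference $z=y_\eps-\bar y$ solves \eqref{eq:gen} with coefficients $\bar\eta^\ell$, zero initial value, and the free terms $\dv((\eta_\eps^\ell-\bar\eta^\ell)Pu)$ in the noise. The field
\[
(\eta_\eps^\ell-\bar\eta^\ell)P=(\eta_\eps^\ell P-\bar\eta^\ell)-\bar\eta^\ell(P-1)
\]
is negligible, so these free terms have $H^{-2}$ norm at most $C\eps\|u\|_1$. Lemma \ref{lem:reg} with $k=-2$ yields
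\[
\E\|z(s')\|_{-2}^2+\E\int_J\|z\|_{-1}^2dt\le C\eps^2 .
\]
Since $\|z\|_{-1}^2\le\|z\|_{-2}\|z\|_0$, this and \eqref{eq:ub} give the bound at time $s'$. Finally, $u-\bar y=z-(P-1)u$ has norm at most $C\eps$ in $M^2(J;H^{-1})$ and at most $C$ in $M^2(J;H^1)$. Hence $[u-\bar y]_J^2\le C\eps$.
\end{proof}

\subsection{Compression of Two Noises into One}

Put $\delta_0=3/4$ and $\delta_1=1/4$. Let $\eta^0,\eta^1$ be smooth vector fields, and suppose that $a=\delta_0a^0+\delta_1a^1$ with constant symmetric matrices satisfying
\begin{equation}\label{eq:split}
2a^\ell-\delta_\ell^{-1}\eta^\ell(\eta^\ell)^*\ge\kappa I,\qquad \ell=0,1 .
\end{equation}
Let $y$ be the solution with coefficients $(a,\eta^0,\eta^1)$ and initial value $Y$.

For $N\ge1$ put $\tau=|J|/N$ and $t_j=s+j\tau$. Divide $(t_j,t_{j+1}]$ into consecutive intervals $J_j^0$ and $J_j^1$ of lengths $\delta_0\tau$ and $\delta_1\tau$. Define a continuous process $\tilde B$ on $J$ by
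\begin{equation}\label{eq:comp}
\tilde B(r+\delta_\ell t)-\tilde B(r)=\delta_\ell^{1/2}\big(W^\ell(t_j+t)-W^\ell(t_j)\big),\qquad r=\inf J_j^\ell,\quad0\le t\le\tau .
\end{equation}
Then $\tilde B-\tilde B(s)$ is a one-dimensional Brownian motion independent of $\F_s$. The filtration that it generates together with $\F_s$ coincides with $(\F_t)$ at the times $t_j$. In that filtration, let $y_N$ solve
\begin{equation}\label{eq:yN}
dy_N=a^\ell:D^2y_N\,dt+\delta_\ell^{-1/2}\dv(\eta^\ell(t_j)y_N)\,d\tilde B\quad\text{on }J_j^\ell,\qquad y_N(s)=Y .
\end{equation}
The following lemma is a variant of the splitting-up method \cite{GK}.

\begin{lem}\label{lem:split}
Let $J^1=\bigcup_jJ_j^1$. If $\E\|Y\|_4^2\le1$, then, with $C$ independent of $N$ and $Y$,
\[
\sup_J\E\|y_N-y\|_0^2\le C\tau^{1/2},\qquad [y_N]_{J^1}\le\tfrac12[y]_J+C\tau^{1/4}.
\]
\end{lem}

\begin{proof}
Let $v$ be either $y$ or $y_N$. Lemma \ref{lem:reg} gives $\sup_J\E\|v\|_4^2\le C$. The equation then gives
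\begin{equation}\label{eq:inc}
\E\|v(t)-v(t_j)\|_2^2\le C\tau,\qquad t_j\le t\le t_{j+1}.
\end{equation}
Put $L=a:D^2$, $M_j^\ell=\dv(\eta^\ell(t_j)\,\cdot\,)$ and $\Delta_j^\ell=W^\ell(t_{j+1})-W^\ell(t_j)$. We freeze the integrands at $t_j$, using \eqref{eq:inc} and the bound $\|\eta^\ell(t)-\eta^\ell(t_j)\|_{W^{1,\infty}}\le C|\mathbf W(t)-\mathbf W(t_j)|$, whose right side is independent of $\F_{t_j}$. For both choices of $v$ this gives
\[
v(t_{j+1})=v(t_j)+\tau Lv(t_j)+\sum_\ell M_j^\ell v(t_j)\Delta_j^\ell+r_j+m_j ,
\]
where $\E\|r_j\|_0^2\le C\tau^3$, $\E\|m_j\|_0^2\le C\tau^2$ and $\E[m_j|\F_{t_j}]=0$.

Let $z_j=y_N(t_j)-y(t_j)$. It is $\F_{t_j}$-measurable and $\E\|z_j\|_2^2\le C$. Subtracting the two expansions and squaring, we obtain
\[
\E\|z_{j+1}\|_0^2\le\E\|z_j\|_0^2+\tau\,\E\Big[2(z_j,Lz_j)+\sum_\ell\|M_j^\ell z_j\|_0^2\Big]+C\tau^{3/2}.
\]
By \eqref{eq:split}, the coefficients $(a,\eta^0,\eta^1)$ are super-parabolic, so the bracket is at most $C\|z_j\|_0^2$. Thus $\E\|z_j\|_0^2\le C\tau^{1/2}$ for all $j$.

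Together with \eqref{eq:inc}, this shows that $y$ and $y_N$ both stay within $C\tau^{1/4}$, in $L^2(\Omega;L^2)$, of the step process $\bar v$ equal to $y(t_j)$ on $(t_j,t_{j+1}]$. Since $[\bar v]_{J^1}=\frac12[\bar v]_J$, both estimates follow.
\end{proof}

\section{The Replacement Step}

Let $d\ge2$, $\kappa=0.02$, $K=1.2325$ and $c=0.55$. Write $A(\alpha_1,\alpha_2)=\frac12\diag(\alpha_1,\alpha_2,K,\dots,K)$. These numbers satisfy
\begin{equation}\label{eq:avg}
A(c^2,1)=\tfrac34A(0.07,K)+\tfrac14A(1,c^2).
\end{equation}
We work on a probability space carrying a sequence of independent Brownian motions.

\begin{defn}
A \emph{configuration} consists of the following objects.
\begin{itemize}
\item A one-dimensional Brownian motion $B$ on $[0,T]$, which depends on finitely many members of the sequence.
\item A finite partition of $(0,T]$ into intervals $(s,s']$.
\item On each interval, a constant matrix $a$ and two time-independent $\F^B_s$-measurable vector fields $\eta,\eta^\sharp$, smooth in $x$ with each derivative bounded uniformly in $(x,\omega)$.
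\end{itemize}
Up to an exchange of the first two coordinates, each interval is of one of two types.
\begin{itemize}
\item \emph{Final:} $a=A(0.07,K)$, $\eta=\eta^\sharp$, $\dv\eta=0$ and $2a-\eta\eta^*\ge\kappa I$.
\item \emph{Provisional, with defect at most $\beta\le0.01$:} $a=A(c^2,1)$, $\eta=\theta e_2$ and $\eta^\sharp=(\theta+\nu)e_2$. Here $\theta$ depends only on $(x_1,\omega)$, $|\theta|\le c$ and $|\nu|\le\beta$.
\end{itemize}
We also require that $(0,T/3]$ be a final interval with $\eta=0$.
\end{defn}

A configuration defines two equations driven by $B$, with the regular coefficients $(a,\eta)$ and $(a,\eta^\sharp)$. Both satisfy \eqref{eq:sp}. We denote their solutions with initial value $\xi$ by $y$ and $y^\sharp$. The heat flow on the first interval and Lemma \ref{lem:reg} give
\begin{equation}\label{eq:smooth}
\sup_{t\ge T/3}\E\big(\|y(t)\|_k^2+\|y^\sharp(t)\|_k^2\big)\le C_k\|\xi\|_0^2 ,
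\end{equation}
where $C_k$ depends on the configuration.

\begin{prop}\label{prop:step}
Let $J$ be a provisional interval of a configuration, with defect at most $\beta$, and let $\eps>0$. There is a new configuration, with Brownian motion $\tilde B$ and solutions $\tilde y,\tilde y^\sharp$, such that:
\begin{enumerate}
\item[(i)] Outside $J$, the intervals, the coefficients and the Brownian increments are unchanged.
\item[(ii)] $J$ is divided into final and provisional intervals. The provisional ones have defect at most $0.96\beta$, and their union $J^1$ has measure $|J|/4$.
\item[(iii)] The increments of $B$ on $J$ are functions of the increments of $\tilde B$ on the final subintervals of $J$.
\item[(iv)] For all $\xi$ with $\|\xi\|_0\le1$,
\[
[\tilde y-y]_{(0,T]\setminus J}\le\eps,\qquad[\tilde y]_J\le1.1\,[y]_J+\eps,\qquad[\tilde y]_{J^1}\le0.55\,[y]_J+\eps ,
\]
and the same inequalities hold for $\tilde y^\sharp$ and $y^\sharp$.
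\end{enumerate}
\end{prop}

\begin{proof}
By symmetry, assume that $a=A(c^2,1)$ on $J=(s,s']$. Put $W^0=B-B(s)$, and let $W^1$ be a Brownian motion on $J$ taken from an unused member of the sequence. We regard the two equations on $J$ as equations with two noises, in which the coefficient of $W^1$ is zero. We shall modify them three times.

\medskip\noindent\emph{Step 0. Profiles.} All profiles are smooth and $1$-periodic, and $\langle\cdot\rangle$ denotes the mean over a period. Choose $w$ with
\[
|w|\le\tfrac12,\qquad w(\sigma+\tfrac12)=-w(\sigma),\qquad w=\tfrac12\ \text{ on }[\alpha,\tfrac12-\alpha].
\]
Choose $0\le\chi_+\le1$, supported in $(\alpha,\frac12-\alpha)$ modulo $1$ and equal to $1$ on $[2\alpha,\frac12-2\alpha]$. For small $\alpha>0$ there is $\gamma_+$, supported in the latter interval modulo $1$, with $0\le\gamma_+\le1.01$ and $\langle\gamma_+\rangle=\frac12$. Let $\chi_-,\gamma_-$ be the translates of $\chi_+,\gamma_+$ by $\frac12$, and put $\gamma=\gamma_++\gamma_-$. Then
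\begin{equation}\label{eq:supp}
\langle\gamma\rangle=1,\qquad\chi_+\chi_-=0,\qquad\chi_\pm\gamma_\pm=\gamma_\pm,\qquad w\gamma_\pm=\pm\tfrac12\gamma_\pm .
\end{equation}

For $|\theta|\le c$, take the periodic step function of $r$ which equals $0.95$ on $(0,\frac12+\frac\theta{1.9})$ and $-0.95$ on the rest of $(0,1)$. It has mean $\theta$ and variance $0.95^2-\theta^2\ge0.6$. Mollify it in $r$ with a fixed, sufficiently narrow kernel, and subtract $\theta$. The result $h(\theta,r)$ is smooth in both variables, and
\begin{equation}\label{eq:h}
\langle h(\theta,\cdot)\rangle=0,\qquad|\theta+h|\le0.95,\qquad v(\theta):=\langle h(\theta,\cdot)^2\rangle\ge0.59 .
\end{equation}
Put $H(\theta,r)=\int_0^rh(\theta,r')\,dr'$, which is periodic in $r$.

\medskip\noindent\emph{Step 1. Oscillation in $x_2$.} Evaluate $w,\chi_\pm,\gamma_\pm,\gamma$ at $\sigma=(x_2+W^0(t))/\eps_1$, and set
\[
Q=1+\frac{\nu(\gamma-1)}{1-\theta},\qquad\rho_\pm=\frac{\nu\gamma_\pm}{Q\,v(\theta)},\qquad w^\sharp=w+\frac\theta2(\rho_+-\rho_-).
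\]
Since $\beta\le0.01$, we have
\begin{equation}\label{eq:size}
|Q-1|\le0.03,\qquad|\rho_\pm|\le\frac{1.01\,\beta}{0.97\cdot0.59}\le1.77\beta .
\end{equation}
Replace the coefficients of the two equations by
\[
\eta^0=\theta e_2,\quad\eta^1=cw\,e_1\qquad\text{and}\qquad\eta^{\sharp0}=\Big(\theta+\frac{\nu\gamma}Q\Big)e_2,\quad\eta^{\sharp1}=cw^\sharp e_1 .
\]
They are super-parabolic uniformly in $\eps_1$, because $|\theta+\nu\gamma/Q|\le0.6$ and $|w^\sharp|\le0.6$.

We apply Lemma \ref{lem:hom} with parameter $\eps_1$, the limit coefficients being the original ones. For the first equation take $P=1$. The hypotheses hold because $\eta^0,\eta^1$ are divergence free and $\langle w\rangle=0$.

For the second equation take $P=Q$. The definition of $Q$ gives
\begin{equation}\label{eq:flux1}
\eta^{\sharp0}Q=(Q-1+\theta+\nu)e_2 .
\end{equation}
Regarding $Q$ as a function of $(x,\sigma)$, we find
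\begin{gather*}
dQ=\tfrac12\eps_1^{-2}Q_{\sigma\sigma}\,dt+\eps_1^{-1}Q_\sigma\,dW^0,\qquad
a:D^2Q=\tfrac12\eps_1^{-2}Q_{\sigma\sigma}+\partial_2O(1)+O(1),\\
\dv(\eta^{\sharp0}Q)=\eps_1^{-1}Q_\sigma+O(1),\qquad\dv(\eta^{\sharp1}Q)=O(1).
\end{gather*}
Here the mixed term $\eps_1^{-1}Q_{x_2\sigma}$ has been written as $\partial_2(Q_{x_2})+O(1)$. This proves \eqref{eq:P}. Next, $Q-1$ has mean zero in $\sigma$, and by \eqref{eq:flux1} so does $\eta^{\sharp0}Q-(\theta+\nu)e_2$. The shift $\sigma\mapsto\sigma+\frac12$ preserves $Q$ and changes the sign of $w^\sharp$, so $\eta^{\sharp1}Q$ also has mean zero. These three fields are of the form \eqref{eq:osc}, hence negligible.

\medskip\noindent\emph{Step 2. Oscillation in $x_1$.} Fix $\eps_1$; the constants in this step may depend on it. Put
\[
r_\pm=\frac{x_1\pm cW^1(t)}{\eps_2},\qquad h_\pm=h(\theta,r_\pm),\qquad R=1+\rho_+h_++\rho_-h_- .
\]
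At most one of $\rho_\pm$ is nonzero at any point, and $|h|\le1.5$. Thus $|R-1|\le0.03$. Replace the coefficients of Step 1 by
\begin{gather*}
\zeta^0=\zeta^{\sharp0}=\theta e_2+\eps_2\nabla^\perp\big(\chi_+H(\theta,r_+)+\chi_-H(\theta,r_-)\big),\\
\zeta^1=cw\,e_1,\qquad\zeta^{\sharp1}=c\,\frac{w^\sharp+\rho_+h_+-\rho_-h_-}R\,e_1 .
\end{gather*}
The two equations now have the same coefficient of $W^0$. It is divergence free, and
\begin{equation}\label{eq:z0}
\zeta^0=(\theta+\chi_+h_++\chi_-h_-)e_2+O(\eps_2),\qquad|\theta+\chi_+h_++\chi_-h_-|\le0.95 .
\end{equation}
For the coefficients of $W^1$, the identity $w\rho_\pm=\pm\frac12\rho_\pm$ gives
\[
\zeta^{\sharp1}-\zeta^1=c\,\frac{\rho_+(\theta+h_+)-\rho_-(\theta+h_-)}{2R}\,e_1 .
\]
By \eqref{eq:h} and \eqref{eq:size}, we obtain the key estimate
\begin{equation}\label{eq:gain}
2|\zeta^{\sharp1}-\zeta^1|\le\frac{0.55\cdot1.77\cdot0.95}{0.97}\,\beta\le0.96\,\beta .
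\end{equation}
By \eqref{eq:z0} and \eqref{eq:gain}, both equations are uniformly super-parabolic for small $\eps_2$.

We apply Lemma \ref{lem:hom} with parameter $\eps_2$, the limit coefficients being those of Step 1. For the first equation take $P=1$ again: $\zeta^0,\zeta^1$ are divergence free, $\zeta^1=\eta^1$, and $\zeta^0-\eta^0$ is negligible.

For the second equation take $P=R$. Let primes denote derivatives of $h$ in $r$. Then
\begin{gather*}
dR=\Big[\frac{c^2}{2\eps_2^2}\sum_\pm\rho_\pm h_\pm''+O(1)\Big]dt+O(1)\,dW^0+\frac c{\eps_2}(\rho_+h_+'-\rho_-h_-')\,dW^1,\\
a:D^2R=\frac{c^2}{2\eps_2^2}\sum_\pm\rho_\pm h_\pm''+\partial_1O(1)+O(1),\\
\dv(\zeta^{\sharp1}R)=\frac c{\eps_2}(\rho_+h_+'-\rho_-h_-')+O(1),\qquad\dv(\zeta^0R)=\zeta^0\cdot\nabla R=O(1).
\end{gather*}
The last equality holds because $\zeta^0\cdot e_1=O(\eps_2)$, $\partial_1R=O(\eps_2^{-1})$ and $\partial_2R=O(1)$. This proves \eqref{eq:P}.

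The fields $R-1$ and $\zeta^{\sharp1}R-\eta^{\sharp1}$ are sums of fields of the form \eqref{eq:osc}. By \eqref{eq:supp} and the identity $(\rho_++\rho_-)v(\theta)=\nu\gamma/Q$,
\[
\zeta^0R-\eta^{\sharp0}=\sum_\pm\Big[(\chi_\pm+\theta\rho_\pm)h_\pm+\rho_\pm\big(h_\pm^2-v(\theta)\big)\Big]e_2+O(\eps_2),
\]
which is negligible as well.

\medskip\noindent\emph{Step 3. Compression.} Fix a small $\eps_2$. We apply Lemma \ref{lem:split} to both equations of Step 2, with the same $N$ and with $a^0=A(0.07,K)$, $a^1=A(1,c^2)$; see \eqref{eq:avg}.

On $J_j^0$ the two equations \eqref{eq:yN} have the same divergence-free coefficient $(4/3)^{1/2}\zeta^0(t_j)$. Since $K-\frac43\cdot0.95^2>0.029$, it follows from \eqref{eq:z0} that \eqref{eq:split} holds for $\ell=0$ when $\eps_2$ is small. So $J_j^0$ is a final interval.

On $J_j^1$ the coefficients are $2\zeta^1(t_j)$ and $2\zeta^{\sharp1}(t_j)$. Both are parallel to $e_1$. The first depends only on $(x_2,\omega)$ and has length at most $c$. By \eqref{eq:gain}, the second differs from it by at most $0.96\beta$. So \eqref{eq:split} holds for $\ell=1$, and $J_j^1$ is a provisional interval with the first two coordinates exchanged.

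Let $\tilde B$ have the increments \eqref{eq:comp} on $J$ and those of $B$ elsewhere. Then (iii) holds. In particular $\F_t^B\subset\F_t^{\tilde B}$ for $t\ge s'$, so the later coefficients keep the required measurability. We have obtained a configuration satisfying (i)--(iii).

\medskip\noindent\emph{Step 4. Estimates.} The solutions are unchanged up to time $s$, and their values at $s$ are bounded by \eqref{eq:smooth}. Choose first $\eps_1$ small, then $\eps_2$ small, and then $N$ large. Since $Q,R\le1.03$ and $1.03^2\le1.1$, Lemmas \ref{lem:hom} and \ref{lem:split} give the last two inequalities in (iv). They also make $\E\|\tilde y(s')-y(s')\|_{-1}^2$ as small as we wish, uniformly for $\|\xi\|_0\le1$. After time $s'$, both $\tilde y$ and $y$ solve one regular equation, whose coefficients do not depend on $\eps_1,\eps_2,N$. Lemma \ref{lem:reg} with $k=-1$ therefore gives the first inequality. The same argument applies to $y^\sharp$.
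\end{proof}

\section{Proof of the Main Results}

\begin{proof}[Proof of Theorems \ref{thm:main} and \ref{thm:dep}]
The coefficients and solutions will be predictable functionals of their driving Brownian motion. They can therefore be transferred to any given Brownian motion, and we may work on the probability space of Section 5. By linearity we assume $\|\xi_*\|_0=1$.

\medskip\noindent\emph{Step 1. The iteration.} In the initial configuration, let $(0,T/3]$ and $G=(2T/3,T]$ be final intervals with $\eta=0$. Let $T_0=(T/3,2T/3]$ be provisional, with $\theta=0$ and $\nu=0.01$. Let $\Delta B$ be the Brownian increment over $T_0$. For $t\in G$, the Fourier transforms of the two solutions are related by
\[
\hat y_0^\sharp(t,\zeta)=\hat y_0(t,\zeta)\exp\big(i\nu\zeta_2\Delta B+\nu^2\zeta_2^2T/6\big).
\]
Hence $D:=[y_0-y_0^\sharp]_G>0$ for $\xi=\xi_*$. Fix numbers $\eps_n>0$ with $\sum_n\eps_n\le D/4$.

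Given the $n$-th configuration, let $T_n$ be the union of its provisional intervals. Apply Proposition \ref{prop:step} to each of these intervals in turn, and call the result the $(n+1)$-th configuration. Denote the data of the $n$-th configuration by $B_n,a_n,\eta_n,\eta_n^\sharp$, and its solutions by $y_n,y_n^\sharp$. Then
\begin{equation}\label{eq:Tn}
T_{n+1}\subset T_n,\qquad|T_n|=4^{-n}T/3,\qquad|\eta_n-\eta_n^\sharp|\le0.01\cdot0.96^n .
\end{equation}
If the finitely many tolerances used at stage $n$ are small enough, then for $\|\xi\|_0\le1$,
\begin{gather*}
[y_{n+1}-y_n]_{(0,T]\setminus T_n}\le\eps_n,\\
[y_{n+1}]_{T_n}\le1.1[y_n]_{T_n}+\eps_n,\qquad[y_{n+1}]_{T_{n+1}}\le0.55[y_n]_{T_n}+\eps_n ,
\end{gather*}
and likewise for $y_n^\sharp$. The last inequality shows that $\sum_n\sup_{\|\xi\|_0\le1}[y_n]_{T_n}<\infty$. The first two then show that $y_n$ converges in $L^2(\Omega\times(0,T);L^2)$, uniformly for $\|\xi\|_0\le1$. The same is true of $y_n^\sharp$. The limits define bounded linear operators $S$ and $S^\sharp$. Since $G$ is disjoint from all $T_n$,
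\begin{equation}\label{eq:diff}
[S\xi_*-S^\sharp\xi_*]_G\ge D-2\sum_n\eps_n>0 .
\end{equation}
Together with \eqref{eq:Tn}, this proves Theorem \ref{thm:dep}.

\medskip\noindent\emph{Step 2. The limit equation.} Once an interval is final, its coefficients and its Brownian increments never change. Define $a$ and $\eta$ by their values on the final intervals. On the remaining null set of times put $\eta=0$ and $a=A(0.07,K)$. Then \eqref{eq:sp} and assertion (i) hold.

For $m\ge n$, the processes $B_m$ and $B_n$ have the same increments outside $T_n$. Hence $\E|B_m(t)-B_n(t)|^2\le4|T_n|$. So $B_n(t)$ converges in $L^2(\Omega)$, and the limit has a continuous version $W$, which is a Brownian motion. On each final interval of the $n$-th configuration, $W$ has the increments of $B_n$.

By Proposition \ref{prop:step}(iii), the increments of $B_n$ on one of its provisional intervals are functions of the increments of $W$ on that interval. Consequently
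\[
\F_t^{B_n}\subset\F_t^W\quad\text{for all $t$ in the closure of a final interval of the $n$-th configuration.}
\]
It follows that $\eta$, $1_{T_n^c}y_n$ and $1_{T_n^c}y_n^\sharp$ are $\F^W$-predictable. Since $[y_n]_{T_n}+[y_n^\sharp]_{T_n}\to0$, the limits $S\xi$ and $S^\sharp\xi$ are $\F^W$-predictable too.

Let $\phi\in H^2$. On each final interval the integrand below is continuous and adapted to both filtrations, so its integral is a limit of Riemann sums. Therefore
\[
\int_0^t(y_n^\sharp,\eta_n^\sharp\cdot\nabla\phi)\,dB_n=\int_0^t1_{T_n^c}(y_n^\sharp,\eta\cdot\nabla\phi)\,dW+\int_0^t1_{T_n}(y_n^\sharp,\eta_n^\sharp\cdot\nabla\phi)\,dB_n .
\]
By the It\^o isometry, the last term has $L^2(\Omega)$ norm at most $C[y_n^\sharp]_{T_n}\to0$. The first term on the right converges to $\int_0^t(S^\sharp\xi,\eta\cdot\nabla\phi)\,dW$. Both convergences are uniform in $t$. Since $a_n\to a$ boundedly and almost everywhere, we may pass to the limit in \eqref{eq:weak}. Thus $S^\sharp\xi$ is a solution of \eqref{eq:main}, and in the same way so is $S\xi$.

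\medskip\noindent\emph{Step 3. Probability densities.} Let $\xi$ be a probability density, and let $y$ be either of the two solutions. By Lemma \ref{lem:reg} the approximations are nonnegative, so $y\ge0$. Put
\[
\phi_j(x)=\exp\big(1-(1+|x/j|^2)^{1/2}\big).
\]
Then $\phi_j\uparrow1$ and $|\nabla\phi_j|+|D^2\phi_j|\le C\phi_j/j$. By \eqref{eq:weak}, $m_j=(y,\phi_j)$ has a version which is an It\^o process with drift and diffusion coefficients bounded by $Cm_j/j$. Gronwall's inequality gives $\E|m_j(t)-(\xi,\phi_j)|^2\le C/j^2$. Letting $j\to\infty$, we get $\int y(t)\,dx=1$ for almost all $(t,\omega)$. This proves (ii).

\medskip\noindent\emph{Step 4. The variational solution.} Since $\dv\eta_n=0$, It\^o's formula and \eqref{eq:sp} give
\[
\kappa\,\E\int_0^T\|\nabla y_n\|_0^2\,dt\le\|\xi\|_0^2 .
\]
Hence $S\xi\in M^2(0,T;H^1)$. For any solution $y$ in this space we have $\dv(\eta y)=\eta\cdot\nabla y$, and It\^o's formula gives $\E\|y(t)\|_0^2\le\|\xi\|_0^2$. By linearity there is only one such solution. Together with \eqref{eq:diff}, this proves (iii).
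\end{proof}

\section{Application}

Throughout this section, $a$ and $\eta$ are the coefficients constructed above, and $z=S^\sharp\xi_*-S\xi_*$.

\subsection{The Heat Equation with Two Transport Noises}

By Proposition \ref{prop:uniq}, one Brownian motion cannot destroy uniqueness when $a$ is constant. Two can.

\begin{cor}\label{cor:two}
Let $d\ge2$ and let $\xi_*\in L^2$ be a probability density. There are bounded predictable divergence-free fields $\eta^1,\eta^2$ with $\kappa I+\sum_\ell\eta^\ell(\eta^\ell)^*\le KI$ such that
\[
dy=\tfrac K2\Delta y\,dt+\dv(\eta^1y)\,dW^1+\dv(\eta^2y)\,dW^2,\qquad y(0)=\xi_*,
\]
has two different solutions in $M^2(0,T;L^2)$, both of which are probability densities for almost all $(t,\omega)$.
\end{cor}

\begin{proof}
Let $W^1=W$, and let $W^2$ be an independent Brownian motion. We can write $KI-2a(t)=b(t)b(t)^*$, where $b(t)$ is $(K-0.07)^{1/2}$ times $e_1$ or $e_2$. Put
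\[
Z(t)=\int_0^tb\,dW^2,\qquad\eta^1(t,x)=\eta(t,x+Z(t)),\qquad\eta^2=b .
\]
The super-parabolic condition follows from \eqref{eq:sp}. A solution $y$ of \eqref{eq:main} is an $H^{-2}$-valued It\^o process driven by $W^1$. For $\phi\in C_c^\infty$, $\phi(\cdot-Z(t))$ is an $H^2$-valued It\^o process driven by $W^2$. The product rule for their pairing has no cross term, and it shows that $y(t,x+Z(t))$ solves the stated equation. Apply this to $S\xi_*$ and $S^\sharp\xi_*$.
\end{proof}

\subsection{The Controlled Cauchy Problem and Its Adjoint Equation}

Consider the control system of \cite[Section 8]{TM} with our coefficients and no lower-order terms:
\[
dy=[a:D^2y+u]\,dt+[\dv(\eta y)+u]\,dW+\int_Eu\,\tilde\mu(de,dt),\qquad y(0)=\xi .
\]
Here $\tilde\mu$ is a compensated Poisson measure of finite intensity, independent of $W$, and the filtration is generated by both noises. The cost is $\E\|y(T)\|_0^2+[y]_{(0,T]}^2+[u]_{(0,T]}^2$. Each control $u\in M^2(0,T;L^2)$ has a unique variational state $y^u$. But $y^u+\lambda z$ solves the same equation for every $\lambda\in\R$. Since $z$ solves the heat equation on $(2T/3,T]$, the cost of this solution is finite, and it is a quadratic polynomial in $\lambda$ with positive leading coefficient. Thus, in the class of $L^2$-valued states, the control determines neither the state nor the cost.

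By duality we also obtain a limit on the regularity of adjoint processes. We return to the filtration $\F^W$ and consider
\begin{equation}\label{eq:adj}
dp=-[a:D^2p-\eta\cdot\nabla q+f]\,dt+q\,dW,\qquad p(T)=0 .
\end{equation}
For super-parabolic backward equations whose leading coefficients are uniformly continuous in space, solvability with $p\in H^2$ and $q\in H^1$ is known; see \cite{DT}. It does not extend to measurable $\eta$, even when $a$ is constant in space and $\eta$ is divergence free.

\begin{cor}
For all $f$ in an open dense subset of $M^2(0,T;L^2)$, equation \eqref{eq:adj} has no solution $(p,q)\in M^2(0,T;H^2)\times M^2(0,T;H^1)$.
\end{cor}

\begin{proof}
Suppose that such a solution exists, and let the subscript $\eps$ denote mollification in $x$. The product rule for $(z,p_\eps)$, with $z(0)=0$ and $p(T)=0$, gives
\[
\E\int_0^T(z,f_\eps)\,dt=\E\int_0^T\big(z,(\eta\cdot\nabla q)_\eps-\eta\cdot\nabla q_\eps\big)\,dt .
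\]
The right side tends to zero, because $\nabla q$ is square integrable. Hence $f$ is orthogonal to $z$. Since $z\ne0$, this confines $f$ to a closed hyperplane.
\end{proof}

\end{document}
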